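\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}

\begin{document}
\title{A continuous canonical barycenter\\ under a lower curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that iterating the Wasserstein regularization of Kim and Pass produces a single point, depending continuously and equivariantly on the measure, on any compact Riemannian manifold or Alexandrov space $X$ with curvature bounded below. It suffices that the standard deviation of the measure be less than an explicit multiple of the volume of $X$. No upper curvature bound, injectivity radius bound or condition on the support is needed. In curvature at least $1$ the threshold is $\frac1{40}\vol(X)/\vol(S^n)$ in every dimension $n$, and no construction can replace $\frac1{40}$ by more than $\frac\pi2$. The only obstruction is a pair of measures each supported on the barycenters of the other, and we prove a volume inequality for such pairs. As a consequence, the Grove--Petersen homotopy stability theorem holds at a Gromov--Hausdorff distance linear in the volume, which is the optimal order.
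\end{abstract}

\section{Introduction}

The purpose of this paper is to assign a single center point, continuously and canonically, to a probability measure on a space whose curvature is only bounded from below.

Let $(X,d)$ be a compact metric space, and let $P(X)$ be its space of Borel probability measures with the Wasserstein distance $W_2$. For $\mu\in P(X)$ we write
\[
F_\mu(y)=\int_X d^2(x,y)\,d\mu(x),\qquad \var(\mu)=\min_X F_\mu,\qquad \sigma(\mu)=\sqrt{\var(\mu)}.
\]
The minimizers of $F_\mu$ are the barycenters of $\mu$, and they form a set $b(\mu)$. The classical theory rests on an \emph{upper} curvature bound. The barycenter is unique in a CAT(0) space \cite{Sturm}, and also in a CAT(1) space if $\mu$ is supported in a ball of radius less than $\pi/2$; see \cite{GK,Kendall,Afsari,Yokota}, and \cite{BBS} for recent developments. Outside this setting it behaves badly. Huckemann and Lytchak \cite{HL} have shown that on a noncontractible Alexandrov space there is no continuous selection from $b(\mu)$ on any nonempty open set of measures.

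Kim and Pass \cite{KP} obtained a canonical barycenter by allowing it to be a measure. Given a reference probability measure ${\bf m}$, for us the normalized volume, they consider the unique minimizer $\mu_\epsilon$ of
\begin{equation}\label{eq:KP}
\nu\mapsto\int_X F_\mu\,d\nu+\epsilon W_2^2({\bf m},\nu),
\end{equation}
and prove that as $\epsilon\to0$ it converges to a measure $B(\mu)$ supported on $b(\mu)$. This measure need not be a point, and it is discontinuous in $\mu$. They also observe that $\var(B(\mu))\le\var(\mu)$, and that on a periodic orbit the product of $\mu$ and $B(\mu)$ is a martingale coupling in both directions.

We use these two observations to remove both defects. Our main theorem (Theorem~\ref{thm:main}) says that the iterates of $B$ converge to a Dirac mass, provided $\sigma(\mu)$ is below an explicit threshold. If one iterates $\mu\mapsto\mu_\epsilon$ instead, with $\epsilon$ a suitable function of the variance, the limit point $c(\mu)$ is continuous in $\mu$ and commutes with isometries. On an $n$-dimensional space of curvature at least $1$ the condition is
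\begin{equation}\label{eq:threshold}
\sigma(\mu)<\frac1{40}\,\frac{\vol(X)}{\vol(S^n)}.
\end{equation}
For any other lower curvature bound the threshold is again linear in the volume. Condition \eqref{eq:threshold} is optimal up to the absolute constant: on a lens space, no continuous map sending each $\delta_x$ to $x$ exists on the set $\{\sigma\le\frac\pi2\vol(X)/\vol(S^n)\}$ (Example~\ref{ex:sharp}).

On a fixed space, the existence of such a map on \emph{some} neighborhood of the Dirac masses follows from local contractibility; the issue is the size of the neighborhood. The closest earlier construction is that of Grove and Petersen \cite{GP}. Under bounds on curvature, diameter and volume, they deform a neighborhood of the diagonal of $X\times X$ onto the diagonal, and average finitely many points by using this deformation repeatedly. The result depends on an ordering of the points, and the admissible scale shrinks by a factor depending on the volume each time a point is added.

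We treat all points at once. The iteration can stall only at a pair of measures each supported on the barycenters of the other, and we show that a small pair of this kind forces the volume to be small (Proposition~\ref{prop:volume}). This is an analogue of the inequality of Cheeger \cite{Cheeger} and Heintze--Karcher \cite{HK} for closed geodesics, and we borrow from \cite{Cheeger,GP} the idea of comparing the space with a thin slab. The new ingredient is an inequality for product couplings (Lemma~\ref{lem:product}), whose constants depend neither on the number of points nor on the dimension.

The sets $\{\sigma<s\}$ are the $2$-\v Cech thickenings of Adams, M\'emoli, Moy and Wang \cite{AMMW}. Those authors determined their homotopy type at small scales for Euclidean submanifolds, and proposed studying them by Morse theory; see \cite{MW} for the related theory of the diameter functional. In this language, our pairs are the critical points of the variance.

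The theorem has several consequences. In nonnegative curvature with Euclidean volume growth, every measure of finite variance has a continuous canonical barycenter (Corollary~\ref{cor:open}). Every closed manifold carries a nontrivial pair whose standard deviation is at most half the diameter, and this is sharp (Corollary~\ref{cor:exist}). Two spaces of curvature at least $1$, each with at least a fraction $\theta$ of the volume of the sphere, are homotopy equivalent once their Gromov--Hausdorff distance is less than $\theta/200$ (Corollary~\ref{cor:stability}). Perelman's stability theorem \cite{Kap} and its recent bi-Lipschitz version \cite{BiLip} give stronger conclusions, but as far as we know without an explicit threshold. Finally, the filling radius is bounded below linearly by the volume (Corollary~\ref{cor:fill}).

The main theorem is proved in Section~\ref{S:main}. Section~\ref{S:further} contains these consequences and the examples.

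\section{Iterated barycenter $c(\mu)$: existence, continuity and domain of definition.}\label{S:main}

In this section $X$ is a complete Alexandrov space of dimension $2\le n<\infty$, possibly with boundary, and $\vol$ is its $n$-dimensional Hausdorff measure. Complete Riemannian manifolds with a lower bound on sectional curvature are the main examples. For $\kappa\le0$ put $\sn(r)=\sinh(\sqrt{-\kappa}\,r)/\sqrt{-\kappa}$, read as $r$ when $\kappa=0$, and $\cs=\sn'$. Let $V(r)$ be the volume of an $r$-ball in the $(n-1)$-dimensional model space of curvature $\kappa$. We attach a length $L$ and a volume ratio $\theta$ to $X$ in each of three settings.
\begin{enumerate}[(A)]
\item $X$ is compact, of diameter $D$ and curvature at least $\kappa$, where $\kappa\le 0$. Then $L=D$ and $\theta=\vol(X)/\big(D\cs(D)V(D)\big)$.
\item $X$ has curvature at least $1$. Then $L=1$ and $\theta=\vol(X)/\vol(S^n)$.
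\item $X$ has curvature at least $0$, and the ratio of the volume of the $r$-ball about a point $o$ to that of the Euclidean $r$-ball tends to $\theta>0$ as $r\to\infty$. Then $L=\infty$.
\end{enumerate}
In setting (C), $P(X)$ denotes the measures with finite second moment.

Let $I(\mu,\nu)=\iint d^2\,d\mu\,d\nu=\int F_\mu\,d\nu$. We will often use
\begin{gather}
\max\{\var(\mu),\var(\nu),W_2^2(\mu,\nu)\}\le I(\mu,\nu),\label{eq:I}\\
d(y,y')\le\sqrt{F_\mu(y)}+\sqrt{F_\mu(y')}.\label{eq:tri}
\end{gather}
The second inequality holds because $\sqrt{F_\mu(y)}=W_2(\mu,\delta_y)$, which also shows that $\sigma$ is $1$-Lipschitz on $P(X)$.

\begin{definition}[Barycentric pairs]
We call $(\mu,\nu)$ a \emph{barycentric pair} if $\supp\nu\subseteq b(\mu)$ and $\supp\mu\subseteq b(\nu)$; equivalently, if $\var(\mu)=\var(\nu)=I(\mu,\nu)$. The pair is \emph{nontrivial} if this number is positive. Let $\sigma_*=\sigma_*(X)$ be the infimum of $\sigma(\mu)$ over nontrivial pairs, with $\inf\emptyset=\infty$, and set $P_*(X)=\{\mu:\sigma(\mu)<\sigma_*\}$.
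\end{definition}

If $\mu$ is a periodic point of $B$, the variance is constant along its orbit, so $(\mu,B(\mu))$ is a barycentric pair. Note that in settings (A) and (B), with ${\bf m}=\vol/\vol(X)$, optimal plans from ${\bf m}$ are given by maps \cite{Bertrand}. Thus $\mu_\epsilon$ and $B(\mu)$ are well defined by \cite{KP}.

\begin{theorem}[Existence and continuity of $c(\mu)$]\label{thm:main}
Let $X$ be as in {\rm(A)} or {\rm(B)}. Then
\begin{equation}\label{eq:main}
\sigma_*(X)\ge\frac{\theta L}{40},
\end{equation}
the infimum defining $\sigma_*$ is attained if it is finite, and the following hold.
\begin{enumerate}[(i)]
\item For each $\mu\in P_*(X)$, the iterates $B^k(\mu)$ converge to a Dirac mass.
\item There is a continuous positive function $\epsilon$ on $(0,\sigma_*^2)$ such that the iterates of
\[
T(\mu)=\mu_{\epsilon(\var(\mu))},\qquad T(\delta_x)=\delta_x,
\]
converge locally uniformly on $P_*(X)$ to a Dirac mass $\delta_{c(\mu)}$. The map $c:P_*(X)\to X$ is continuous, $c(\delta_x)=x$, and $c(g_\#\mu)=g(c(\mu))$ for each isometry $g$.
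\item If $\sigma(\mu)\le\theta L/100$, then $W_2(\mu,\delta_{c(\mu)})\le C\theta^{-2}\sigma(\mu)$, with $C$ an absolute constant.
\item There is an equivariant strong deformation retraction $H_t$ of $P_*(X)$ onto the Dirac masses, which ends at $\mu\mapsto\delta_{c(\mu)}$ and satisfies $\sigma(H_t(\mu))\le1.01\,\sigma(\mu)$.
\end{enumerate}
\end{theorem}

We begin with two elementary lemmas. Suppose $\mu$ and $\nu$ have disjoint finite supports. Draw $x$ and $y$ independently from $\mu$ and $\nu$, and let $(p,q)$ be $(x,y)$ or $(y,x)$, each with probability $\frac12$. We write $\E$ for the expectation and $\E_p$ for the conditional expectation given $p$.

\begin{lemma}[Product inequality]\label{lem:product}
Let $f$ and $A$ be real functions such that $f(q)-f(p)\le A(p,q)$ for all values of $(p,q)$, and let $h(p)=\E_pA$. Then for every $t\in\R$,
\[
\E|A-t|\le4t+7\,\E|h-t|.
\]
\end{lemma}

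\begin{proof}
For a function $u$ on $\supp\mu\cup\supp\nu$, define $u^\circ$ by subtracting $\int u\,d\mu$ on $\supp\mu$ and $\int u\,d\nu$ on $\supp\nu$. Then $\E|u^\circ(p)|\le2\E|u(p)|$. Put
\[
\Delta=A-f(q)+f(p)\ge0,\qquad\bar\Delta(p)=\E_p\Delta=h(p)-\E_pf(q)+f(p).
\]
As $p$ and $q$ have the same law, $\E\Delta=\E h\le t+\E|h-t|$. By independence, $\E_pf(q)$ is constant on each support, and equals the mean of $f$ on the other one. Therefore
\[
A-h(p)=\Delta-\bar\Delta(p)+f^\circ(q),\qquad f^\circ=\bar\Delta^\circ-(h-t)^\circ.
\]
It follows that $\E|A-h|\le4\E\Delta+2\E|h-t|\le4t+6\E|h-t|$. Now add $\E|h-t|$.
\end{proof}

\begin{lemma}[Gaussian domination]\label{lem:gauss}
Let $\zeta$ be a probability measure on $\R^k$, $k\ge2$, with $\zeta\le\theta^{-1}\gamma$, where $\gamma$ is the standard Gaussian measure. Put $N(a)=\int|\langle g,a\rangle|\,d\zeta(g)$. Then there is $\Gamma\ge1$ with
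\[
\tfrac25\,\theta\,\Gamma^2|a|\le N(a)\le\Gamma|a|\qquad\text{for all }a\in\R^k.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\max\{1,\max_{|e|=1}N(e)\}$. Take orthonormal vectors $a,a'$. Put $U=|\langle g,a\rangle|$, and let $Y$ be either $1$ or $|\langle g,a'\rangle|$. Under $\gamma$, the variable $Y$ has second moment $1$ and is independent of $\langle g,a\rangle$, whose density is at most $1/\sqrt{2\pi}$. Hence, for $\tau\ge0$,
\[
\tau\int Y\,d\zeta-N(a)\le\frac1\theta\int(\tau Y-U)_+\,d\gamma\le\frac{\tau^2}{\theta\sqrt{2\pi}}.
\]
Optimizing in $\tau$ gives $\max\{1,N(a')^2\}\le\sqrt{8/\pi}\,N(a)/\theta$. Also $N(a)\le\sqrt{2/\pi}/\theta$. Given $a$, any unit vector $e$ lies in the span of $a$ and some such $a'$, so
\[
N(e)^2\le N(a)^2+N(a')^2\le\big(\sqrt{2/\pi}+\sqrt{8/\pi}\big)\frac{N(a)}\theta\le\frac52\,\frac{N(a)}\theta.
\]
Thus $\Gamma^2\le\frac52N(a)/\theta$ for every unit vector $a$.
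\end{proof}

Next we recall some facts about spaces of curvature at least $\kappa$; see \cite{BGP,Petrunin}. The \emph{regular} points, at which the tangent cone is $\R^n$, are dense. For regular $p$ we make a Borel choice of a shortest path from $p$ to each $z$. Let $\log_pz\in\R^n$ be its initial vector, of length $d(p,z)$, and let $u_p(z)$ be its unit direction (any unit vector if $z=p$). Using normal coordinates, we also regard $\log_pz$ as a point of the $n$-dimensional model space $M_\kappa$.
\begin{itemize}
\item[(F1)] The map $\log_p:X\to M_\kappa$ does not decrease distances (hinge comparison). In particular, $(\log_p)_\#\vol$ is at most the volume measure of $M_\kappa$.
\item[(F2)] If $\kappa\le0$, then $\log_p$ has a $1$-Lipschitz left inverse $M_\kappa\to X$, the gradient exponential map \cite[Sections 3.1--3.2]{Petrunin}.
\item[(F3)] If $\kappa\le0$, the function $f=\int_0^{d(z,\cdot)}\sn(r)\,dr$ satisfies $f''\le\cs(d(z,\cdot))$ weakly along unit speed shortest paths. Its derivative at $p$ along the chosen path to $q$ is at most $-\sn(d(p,z))\langle u_p(z),u_p(q)\rangle$.
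\end{itemize}

By (F1), $\theta\le1$ in settings (B) and (C). In setting (A), write
\[
\Lambda=\cs(D),\qquad\xi_p(z)=\sn(d(p,z))\,u_p(z).
\]
In the coordinate $\xi$, the volume element of $M_\kappa$ is $(1-\kappa|\xi|^2)^{-1/2}d\xi$. Its integral over a hyperplane section of the ball $\{|\xi|\le\sn(D)\}$ is largest for a central section, where it equals $V(D)$. By (F1), for any unit vector $a$, the law of $\langle\xi_p(z),a\rangle$ under ${\bf m}$ therefore has density at most $V(D)/\vol(X)=1/(\theta D\Lambda)$. This gives
\begin{equation}\label{eq:slab}
\int_X|\langle\xi_p(z),w\rangle-r|\,d{\bf m}(z)\ge\frac{\theta D\Lambda}4\,|w|\qquad\text{for all }w\in\R^n,\ r\in\R.
\end{equation}
Since $|\xi_p|\le\sn(D)\le D\Lambda$, the density bound also shows that $\theta\le2$.

We can now prove the central estimate, which applies to approximate barycentric pairs as well as exact ones.

\begin{proposition}[Volume inequality]\label{prop:volume}
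Let $X$ be as in {\rm(A)}, {\rm(B)} or {\rm(C)}. Let $s>0$ and $\delta\ge0$. Suppose that $\mu,\nu\in P(X)$ have compact supports, that
\[
s\le\min\{\sigma(\mu),\sigma(\nu)\},\qquad I(\mu,\nu)\le(1+\delta^2)s^2,
\]
and that $d<4s$ on $\supp\mu\times\supp\nu$. Then
\[
\theta\le40\,\frac sL+200\,\delta.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reductions.}
Moving each point by at most $r$ changes $\sigma(\mu)$ and $\sigma(\nu)$ by at most $r$, and $\sqrt{I(\mu,\nu)}$ by at most $2r$. So, after an arbitrarily small change in $s$ and $\delta$, we may assume that the supports are disjoint finite sets of regular points. As $\theta\le2$, we may also assume $\delta\le1/100$.

With $(p,q)$ as in Lemma~\ref{lem:product}, put
\[
\ell=d(p,q),\qquad w=\log_pq,\qquad\bar w_p=\E_pw,\qquad G(p)=\E_p\ell^2-s^2.
\]
Here $\E_p\ell^2$ is $F_\mu(p)$ or $F_\nu(p)$, so it is at least $s^2$. As $\ell<4s$, we get
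\begin{equation}\label{eq:G}
0\le G\le16s^2,\qquad\E G\le\delta^2s^2,\qquad\E_p\ell\ge s/4.
\end{equation}

We claim that
\begin{equation}\label{eq:grad}
|\bar w_p|^2\le Q\,G(p),
\end{equation}
where $Q=2\tau\coth(2\tau)$ with $\tau=\sqrt{-\kappa}\,D$ if $\kappa<0$, and $Q=1$ in all other cases. For this claim we use the curvature bound $0$ in settings (B) and (C). Let $p'\in X$ be the image of $\bar w_p/Q$ under the map in (F2). In the model space, the squared distance to $w$ has Hessian at most $2Q$ on the segment from $0$ to $\bar w_p/Q$; when $\kappa<0$, this is because the segment stays within distance $2D$ of $w$. Hence
\[
s^2\le\E_pd^2(p',q)\le\E_p\Big(\ell^2-\frac2Q\langle w,\bar w_p\rangle+\frac1Q|\bar w_p|^2\Big)=s^2+G(p)-\frac{|\bar w_p|^2}Q,
\]
which is \eqref{eq:grad}.

\medskip\noindent\emph{Step 2: setting {\rm(A)}.}
Fix $z\in X$. By (F3), Lemma~\ref{lem:product} applies with
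\[
A=-\langle\xi_p(z),w\rangle+\frac\Lambda2\ell^2,\qquad t=\frac\Lambda2s^2,\qquad h-t=-\langle\xi_p(z),\bar w_p\rangle+\frac\Lambda2G.
\]
We have $\sn(D)\sqrt Q\le\sqrt2\,\Lambda D$, because $\tanh\tau\le\min\{\tau,\tanh2\tau\}$. Using \eqref{eq:G}, \eqref{eq:grad} and $s\le D$, we find
\[
\E|h-t|\le\sqrt2\,\Lambda D\delta s+\frac\Lambda2\delta^2s^2\le\frac32\Lambda D\delta s.
\]
Thus $\E|A-t|\le2\Lambda s^2+\frac{21}2\Lambda D\delta s$ for every $z$. On the other hand, \eqref{eq:slab} and \eqref{eq:G} show that the ${\bf m}$-average of $\E|A-t|$ over $z$ is at least $\theta D\Lambda s/16$. Therefore $\theta\le32s/D+168\delta$.

\medskip\noindent\emph{Step 3: setting {\rm(B)}.}
Since $\theta\le1$, we may assume $s\le1/40$, so that $\ell\le1/10$. Let $z$ have law ${\bf m}$, and let $R$ be the length of an independent standard Gaussian vector in $\R^{n+1}$. Define vectors in $\R\times\R^n$ by
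\[
g_p=R\big(\cos d(p,z),\ \sin d(p,z)\,u_p(z)\big),\qquad J=\big(1-\cos\ell,\ -\sin\ell\;u_p(q)\big).
\]
By (F1), the law of $g_p$ is at most $\theta^{-1}\gamma$ for each fixed $p$. Let $N_p$ and $\Gamma_p$ be associated with this law by Lemma~\ref{lem:gauss}.

Again by (F1) and the spherical law of cosines, $f=-R\cos d(z,\cdot)$ satisfies $f(q)-f(p)\le\langle g_p,J\rangle$. Apply Lemma~\ref{lem:product} with $t=0$, and then average over $(z,R)$, to obtain
\begin{equation}\label{eq:N}
\E N_p(J)\le7\,\E N_p(\E_pJ).
\end{equation}
Now $|J|=2\sin(\ell/2)\ge0.99\,\ell$. Lemma~\ref{lem:gauss}, \eqref{eq:G} and the Cauchy--Schwarz inequality turn \eqref{eq:N} into
\[
\tfrac25\,\theta\cdot0.99\cdot\tfrac s4\;\E\Gamma_p^2\le7\,(\E\Gamma_p^2)^{1/2}\,\|\E_pJ\|_2,
\]
where $\|\cdot\|_2$ is the $L^2$ norm in the random point $p$. Since $\Gamma_p\ge1$,
\begin{equation}\label{eq:71}
\theta s\le71\,\|\E_pJ\|_2.
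\end{equation}
Finally, $|J+(0,w)|=|1-e^{i\ell}+i\ell|\le\ell^2/2$, so $|\E_pJ|\le|\bar w_p|+\frac12(s^2+G)$. By \eqref{eq:G} and \eqref{eq:grad}, $\|\bar w_p\|_2\le\delta s$ and $\|G\|_2\le4\delta s^2\le\delta s/10$. Hence $\theta\le36s+75\delta$.

\medskip\noindent\emph{Step 4: setting {\rm(C)}.}
For $r>0$, let $z$ have density proportional to $e^{-d^2(o,z)/2r^2}$. By the Bishop--Gromov inequality, the integral of this function is at least $\theta(2\pi r^2)^{n/2}$. By (F1), the vector $g_p=r^{-1}\log_pz$ then has density at most
\begin{equation}\label{eq:dens}
g\mapsto\theta^{-1}(2\pi)^{-n/2}\exp\Big(-\tfrac12\big(|g|-d(o,p)/r\big)_+^2\Big),
\end{equation}
and $f=d^2(z,\cdot)/2r$ satisfies $f(q)-f(p)\le-\langle g_p,w\rangle+\ell^2/2r$.

Apply Lemma~\ref{lem:product} with $t=0$ and average over $z$. The resulting inequality involves only the individual laws of the finitely many vectors $g_p$. By \eqref{eq:dens}, along some sequence $r\to\infty$ these laws converge, together with their first moments, to laws bounded by $\theta^{-1}\gamma$. For the limit laws we obtain \eqref{eq:N} with $J=-w$. Then \eqref{eq:71} follows as before, and gives $\theta\le71\delta$.
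\end{proof}

The proposition makes the variance reduction of \cite{KP} quantitative. From now on we put
\[
\lambda=10^{-6}\theta^2.
\]

\begin{lemma}[Variance contraction]\label{lem:contract}
Let $X$ be as in {\rm(A)}, {\rm(B)} or {\rm(C)}. Suppose that $\mu_0,\mu_1,\ldots\in P(X)$ satisfy $\sigma(\mu_0)\le\theta L/100$ and
\begin{equation}\label{eq:chain}
\supp\mu_{k+1}\subseteq\{F_{\mu_k}\le(1+\lambda)\var(\mu_k)\}\qquad\text{for all }k.
\end{equation}
Then $\var(\mu_{2j})\le(1-\lambda)^j\var(\mu_0)$, and there is a point $z$ with
\[
W_2(\mu_k,\delta_z)\le5\lambda^{-1}(1-\lambda)^{j/2}\sigma(\mu_0)\qquad\text{whenever }k\ge2j\ge0.
\]
\end{lemma}

\begin{proof}
Let $v=\var(\mu_0)$. If $v=0$ the sequence is constant, so assume $v>0$. By \eqref{eq:I} and \eqref{eq:chain},
\[
\var(\mu_2)\le I(\mu_1,\mu_2)\le(1+\lambda)\var(\mu_1)\le(1+\lambda)^2v.
\]
Suppose that $\var(\mu_2)>(1-\lambda)v$, and put $s=\min\{\sigma(\mu_1),\sigma(\mu_2)\}$. Then
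\[
\frac{1-\lambda}{1+\lambda}\,v\le s^2\le(1+\lambda)v,\qquad I(\mu_1,\mu_2)\le\frac{(1+\lambda)^2}{1-\lambda}\,s^2\le(1+4\lambda)s^2.
\]
By \eqref{eq:tri}, $\supp\mu_1$ has diameter at most $2(1+\lambda)\sqrt v$. By \eqref{eq:chain}, each point of $\supp\mu_2$ is within $(1+\lambda)\sqrt v$ of $\supp\mu_1$. So both supports are compact, and $d\le3(1+\lambda)\sqrt v<4s$ on their product. Proposition~\ref{prop:volume}, with $\delta=2\sqrt\lambda$, now gives $\theta\le0.41\,\theta+0.4\,\theta$, a contradiction.

Thus $\var(\mu_2)\le(1-\lambda)v$, and the first assertion follows by induction. By \eqref{eq:I}, both $W_2(\mu_{2j},\mu_{2j+1})$ and $W_2(\mu_{2j+1},\mu_{2j+2})$ are at most $(1+\lambda)\sigma(\mu_{2j})$. Summing the geometric series gives convergence at the stated rate, and the limit has variance zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the threshold.}
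Let $(\mu,\nu)$ be a nontrivial barycentric pair and $s=\sigma(\mu)$. By \eqref{eq:tri}, $\supp\mu\subseteq b(\nu)$ has diameter at most $2s$. Each point of $\supp\nu$ is within $s$ of $\supp\mu$, so $d\le3s$ on the product of the supports. Proposition~\ref{prop:volume} with $\delta=0$ gives \eqref{eq:main}.

\medskip\noindent\emph{Step 2: descent below $\sigma_*$.}
For $v\ge0$ define
\[
\eta(v)=\min_{\mu,\nu\in P(X)}\max\big\{|\var(\mu)-v|,\ |\var(\nu)-v|,\ |I(\mu,\nu)-v|\big\}.
\]
The minimum exists since $P(X)$ is compact. The function $\eta$ is $1$-Lipschitz, and its zeros are exactly the variances of barycentric pairs. In particular $\sigma_*$ is attained if finite, and
\[
0<\eta(v)\le\min\{v,\sigma_*^2-v\}\qquad\text{for }0<v<\sigma_*^2.
\]

Let $\mu\in P_*(X)$ and $v=\var(\mu)$. Call $\nu$ a \emph{successor} of $\mu$ if it is supported in $\{F_\mu\le v+\lambda\eta(v)\}$. In that case $v\le I(\mu,\nu)\le v+\lambda\eta(v)$ and $\var(\nu)\le v+\lambda\eta(v)$. As $\lambda<1$, the definition of $\eta$ forces
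\[
\var(\nu)\le\Phi(v):=v-\eta(v).
\]
The function $\Phi$ is continuous and nondecreasing, with $0\le\Phi(v)<v$ on $(0,\sigma_*^2)$. So its iterates tend to $0$ uniformly on compact subsets of $[0,\sigma_*^2)$.

Fix $s<\sigma_*$. Any sequence of successors starting in $\{\sigma\le s\}$ therefore enters $\{\sigma\le\theta L/100\}$ within a bounded number of steps. It satisfies \eqref{eq:chain}, because $\eta(v)\le v$. By Lemma~\ref{lem:contract} it converges to a Dirac mass, at a rate depending only on $X$ and $s$. Since $B(\mu)$ is a successor of $\mu$, this proves (i).

\medskip\noindent\emph{Step 3: the map $c$.}
Let $D=\diam X$ and $\epsilon(v)=\lambda\eta(v)/D^2$. For any $\epsilon>0$, the measure $\mu_\epsilon$ is supported in $\{F_\mu\le\var(\mu)+\epsilon D^2\}$: otherwise, moving the mass outside this set to a barycenter of $\mu$ would lower \eqref{eq:KP}. Hence $T(\mu)$ is a successor of $\mu$.

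The functional \eqref{eq:KP} is jointly continuous in $(\mu,\epsilon,\nu)$ and has a unique minimizer in the compact space $P(X)$. So $\mu_\epsilon$ is continuous in $\mu$ and $\epsilon>0$, and $T$ is continuous away from the Dirac masses. It is continuous at the Dirac masses too, since $W_2(\mu,T(\mu))\le\sqrt2\,\sigma(\mu)$ by \eqref{eq:I}. Isometries preserve ${\bf m}$, so they commute with $T$. Now (ii) follows from the uniform convergence in Step~2, and (iii) is the case $k=j=0$ of Lemma~\ref{lem:contract}.

\medskip\noindent\emph{Step 4: the deformation.}
We interpolate between every second iterate. For an integer $k\ge0$ and $0\le a\le1$, put
\[
H_{k+a}(\mu)=(1-a)T^{2k}(\mu)+aT^{2k+2}(\mu),\qquad H_\infty(\mu)=\delta_{c(\mu)}.
\]
By (ii), $H$ is continuous on $[0,\infty]\times P_*(X)$. It is equivariant and fixes the Dirac masses. Let $v=\var(\mu)$. The variance does not increase under $T$, the function $v+\lambda\eta(v)$ is nondecreasing, and $I$ is symmetric and bilinear. Therefore
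\[
\var(H_{k+a}(\mu))\le I\big(H_{k+a}(\mu),T^{2k+1}(\mu)\big)\le v+\lambda\eta(v).
\]
The right side is less than $\sigma_*^2$ and at most $(1+\lambda)v$. This proves (iv).
\end{proof}

\begin{remark}[The role of regularization]
When $X$ is not contractible, \cite{HL} shows that $c(\mu)$ cannot belong to $b(\mu)$ for all $\mu$ in a nonempty open set. Leaving the set of exact barycenters is thus necessary for continuity, and (iii) bounds how far we leave it.
\end{remark}

\section{Further properties of $c(\mu)$.}\label{S:further}

We first treat setting (C), where no restriction on the variance remains.

\begin{corollary}[Nonnegative curvature]\label{cor:open}
Let $X$ have nonnegative curvature and asymptotic volume ratio $\theta>0$. Then $X$ has no nontrivial barycentric pair. There is a continuous map $c:P(X)\to X$, commuting with isometries, such that $W_2(\mu,\delta_{c(\mu)})\le C\theta^{-2}\sigma(\mu)$ for all $\mu$, with $C$ an absolute constant. On $\R^n$ it is the usual mean.
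\end{corollary}

\begin{proof}
For a barycentric pair, the sequence $\mu,\nu,\mu,\nu,\ldots$ satisfies \eqref{eq:chain}, so the pair is trivial by Lemma~\ref{lem:contract}. Since the volume cannot be normalized, we regularize differently. Let $T(\delta_x)=\delta_x$, and otherwise let $T(\mu)$ have density proportional to $\big((1+\lambda)\var(\mu)-F_\mu\big)_+$.

If $\mu_i\to\mu$, then $\sqrt{F_{\mu_i}}\to\sqrt{F_\mu}$ uniformly, and the supports of the $T(\mu_i)$ stay in a compact set. So $T$ is continuous away from the Dirac masses, and \eqref{eq:I} gives continuity at the Dirac masses. By Lemma~\ref{lem:contract}, $T^k(\mu)$ converges locally uniformly to some $\delta_{c(\mu)}$ with the required properties. On $\R^n$, $T(\mu)$ is rotationally symmetric about the mean of $\mu$, so $T$ preserves the mean.
\end{proof}

\begin{example}
The order $\theta^2$ of the contraction in Lemma~\ref{lem:contract} is optimal. On the flat cone of angle $2\pi\theta<2\pi$, put equal masses at two points at distance $r$ from the tip and at angle $\pi\theta$ from each other. The barycenters are the two midpoints. They form a configuration of the same kind with $r$ replaced by $r\cos(\pi\theta/2)$, so each step multiplies the variance by $\cos^2(\pi\theta/2)$.
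\end{example}

For the rest of the paper, spaces are compact unless stated otherwise. Read in the opposite direction, Theorem~\ref{thm:main} produces barycentric pairs from topology, much as curve shortening produces closed geodesics.

\begin{corollary}[Existence of barycentric pairs]\label{cor:exist}
Let $X$ be as in {\rm(A)} or {\rm(B)}. Suppose a continuous map $u:Z\to X$ is not null-homotopic and has image in a closed ball of radius $r$. Then no continuous map $\{\sigma\le r/2\}\to X$ sends each $\delta_x$ to $x$, and $X$ carries a barycentric pair with $0<\sigma(\mu)\le r/2$. In particular, every closed manifold $X$ carries one with $0<\sigma(\mu)\le\frac12\diam X$.
\end{corollary}

\begin{proof}
Let $o$ be the center of the ball. The measure $(1-t)\delta_{u(z)}+t\delta_o$ has variance $t(1-t)d^2(u(z),o)\le r^2/4$. Composing with a map as in the statement would give a null-homotopy of $u$. By Theorem~\ref{thm:main}, it follows that $\sigma_*\le r/2$, and that $\sigma_*$ is attained. For a closed manifold, take $u$ to be the identity.
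\end{proof}

To compute $\sigma_*$ in examples, we show that under an upper curvature bound two steps suffice. The classical radius $\pi/2$ then bounds the standard deviation rather than the support. Passing to the Euclidean cone is a standard device here; see for instance \cite{BBS}.

\begin{proposition}[Upper curvature bound]\label{prop:cat}
Let $X$ be a closed manifold with sectional curvature at most $K$, and put $r_0=\frac12\min\{{\rm inj}(X),\pi/\sqrt K\}$, omitting the second term if $K\le0$. If $\sigma(\mu)<r_0$, then every measure supported on $b(\mu)$ has a unique barycenter. In particular $B(B(\mu))$ is a Dirac mass, and $\sigma_*(X)\ge r_0$.
\end{proposition}

\begin{proof}
Rescale so that $r_0=\pi/2$. Then $X$ is CAT(1), and its Euclidean cone is CAT(0) \cite[II.4.16, II.3.14]{BH}. The cone metric is
\[
|rx-ty|^2=r^2+t^2-2rt\,k(x,y),\qquad k(x,y)=\cos\min\{d(x,y),\pi\}.
\]
Place $\mu$ at radius $1$ in the cone, and let $ro$ be its barycenter there. The variance inequality \cite[Proposition 4.4]{Sturm} states that
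\[
\int|x-ty|^2d\mu(x)\ge\int|x-ro|^2d\mu(x)+|ro-ty|^2\qquad(t\ge0,\ y\in X).
\]
Taking $t=0$ gives $r\le1$, and letting $t\to\infty$ gives $\int k(x,y)\,d\mu(x)\le r\,k(o,y)$.

The function $a\mapsto\cos\min\{\sqrt a,\pi\}$ is convex. So for $y\in b(\mu)$, Jensen's inequality yields $0<\cos\sigma(\mu)\le r\,k(o,y)$. Thus $b(\mu)$ lies in the closed ball of radius $\sigma(\mu)<\pi/2$ about $o$. Measures supported in such a ball have unique barycenters \cite[Theorem B]{Yokota}.
\end{proof}

\begin{example}\label{ex:sharp}
Corollary~\ref{cor:exist} and Proposition~\ref{prop:cat} give matching bounds in the following cases. In each, $c$ is defined on $\{\sigma<\sigma_*\}$, while no continuous map sending each $\delta_x$ to $x$ exists on $\{\sigma\le\sigma_*\}$.
\begin{enumerate}
\item On a round sphere, or any compact rank one symmetric space, $\sigma_*=\frac12\diam X$.
\item On a closed manifold of nonpositive curvature, $\sigma_*$ is a quarter of the length of the shortest noncontractible loop.
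\item Let $n$ be odd, $k\ge2$, and let $X=S^n/\Z_k$ be the quotient by the $k$-th roots of unity. Its injectivity radius is $\pi/k$, and it has a noncontractible loop of length $2\pi/k$. Hence
\[
\sigma_*=\frac\pi{2k}=\frac\pi2\,\frac{\vol(X)}{\vol(S^n)}.
\]
\end{enumerate}
\end{example}

Next we give a quantitative form of the homotopy stability theorem of \cite{GP}. As in \cite{AMMW}, we transfer measures between nearby spaces by spreading out each point mass.

\begin{corollary}[Homotopy stability]\label{cor:stability}
Let each of $X,Y$ be as in {\rm(A)} or {\rm(B)}. If $d_{GH}(X,Y)<\frac15\min\{\sigma_*(X),\sigma_*(Y)\}$, and in particular if
\[
d_{GH}(X,Y)<\frac1{200}\min\{\theta_XL_X,\ \theta_YL_Y\},
\]
then $X$ and $Y$ are homotopy equivalent.
\end{corollary}

\begin{proof}
Choose $r<\frac15\min\{\sigma_*(X),\sigma_*(Y)\}$ and a metric on $X\sqcup Y$, extending the given ones, in which the Hausdorff distance is less than $r$. Let $S(\delta_x)\in P(Y)$ have density proportional to $(r-d(x,\cdot))_+$, and put $S(\mu)=\int S(\delta_x)\,d\mu(x)$. Define $S':P(Y)\to P(X)$ in the same way. These maps are continuous and move mass by at most $r$. Each point of either space is within $r$ of the other, so they increase $\sigma$ by at most $2r$.

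Set $\varphi(x)=c_Y(S(\delta_x))$ and $\psi(y)=c_X(S'(\delta_y))$. Let $H_t$ be the deformation of $P_*(Y)$ in Theorem~\ref{thm:main}. The measures $S'H_tS(\delta_x)$ have $\sigma\le2.02r+2r<5r$. Applying $c_X$ to them gives a homotopy from $x\mapsto c_X(S'S(\delta_x))$ to $\psi\circ\varphi$. The measures $(1-t)\delta_x+tS'S(\delta_x)$ have $\sigma\le2r$, so the former map is also homotopic to the identity. The same argument applies to $\varphi\circ\psi$.
\end{proof}

The linear dependence on the volume cannot be improved. The lens spaces $S^n/\Z_k$ and $S^n/\Z_{2k}$ have $\theta\ge1/2k$ and different fundamental groups. The covering map between them changes distances by at most $\pi/k$, so their Gromov--Hausdorff distance is at most $\pi/2k$.

For the last corollary, embed a closed manifold $X$ in $L^\infty(X)$ by $x\mapsto d_x=d(x,\cdot)$. Its filling radius is the infimum of those $r$ for which the fundamental class vanishes in the open $r$-neighborhood $U_r$ of $X$. Gromov \cite{Gromov} proved that ${\rm FillRad}(X)\le C_n\vol(X)^{1/n}$.

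\begin{corollary}[Filling radius]\label{cor:fill}
A closed manifold $X$ as in {\rm(A)} or {\rm(B)} satisfies
\[
{\rm FillRad}(X)\ge\frac{\sigma_*(X)}2\ge\frac{\theta L}{80}.
\]
In particular, it carries a barycentric pair with $0<\sigma(\mu)\le2C_n\vol(X)^{1/n}$.
\end{corollary}

\begin{proof}
Let $2r<\sigma_*$. For $\phi\in U_r$, let $S(\phi)\in P(X)$ have density proportional to $x\mapsto(r-\|\phi-d_x\|_\infty)_+$. Its support has diameter at most $2r$, so $c\circ S:U_r\to X$ is defined and continuous. Its restriction to $X$ is homotopic to the identity through $c\big((1-t)\delta_x+tS(d_x)\big)$. Hence the inclusion $X\subseteq U_r$ is injective on homology.
\end{proof}

We close by recording two limits of these results.

\begin{remark}[Ricci curvature and the best constant]
Although $B(\mu)$ makes sense under a lower Ricci bound, sectional curvature is needed here. The Eguchi--Hanson metric on $T^*S^2$ is Ricci flat with Euclidean volume growth. As $T^*S^2$ is not contractible, it is not a retract of its space of probability measures, and the conclusion of Corollary~\ref{cor:open} fails.

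We have also not determined the best constant in \eqref{eq:threshold}. In curvature at least $1$, we do not know whether $\sigma_*(X)\ge\frac\pi2\vol(X)/\vol(S^n)$ always holds. By Example~\ref{ex:sharp}, spheres and the lens spaces above would be cases of equality.
\end{remark}

\end{document}
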